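# Tensor Completion with Personalized Nonignorable Missingness: A Sharp Threshold and Efficient Inference in Smooth Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a rating is reported often depends on the rating itself, and it does so differently for each user, item and context. We determine how much of this dependence a low-rank tensor of order $k$ and side $d$ can tolerate. In our model, each index has a random latent vector of fixed dimension, with a density bounded below on a convex body around the origin. The noise law and the selection probability are unknown, smooth and nondegenerate, and all entries are observed with probabilities of a common order $\rho$. The selection probability is a product of factors in which the outcome interacts with the tensor entry or with at most $\kappa$ modes. For $k\ge3$, $\kappa\le k-2$ and $\rho\ge d^{-k/2}\log^{k+1}d$, a polynomial-time estimator recovers the tensor up to one global scale. Its entrywise confidence intervals attain the efficiency bound of an oracle that knows the noise law and the mechanism. For $\kappa=k-1$, recovery is impossible in general, whatever the sampling rate. In this model, three-way tensors therefore tolerate nonignorable selection specific to every index, while matrices do not.

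## 1 Introduction

Tensor completion estimates a low-rank array, such as the preferences of users for items in different contexts, from a small set of noisy entries. Those entries are rarely a uniform sample. Zhang, Cai, Sun and Zhang (2025) let the observation probability be a parametric function of the underlying entry, and they prove error bounds for a locally initialized likelihood method. They leave open nonparametric mechanisms and inference for individual entries.

There is also a more basic obstacle. In their model, the decision to report is independent of the realized rating once the underlying entry is given. In practice, people see their own rating before deciding whether to report it. One user reports mostly complaints, another mostly praise, and a seller may solicit good reviews for one item. Such missingness is *nonignorable*. A standard remedy is a shadow variable, which predicts the outcome but is excluded from the selection equation. Here neither the user, the item nor the context can be excluded.

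We show that the multiway structure can replace an exclusion restriction. Let $\kappa$ be the largest number of modes that interact jointly with the outcome in the selection probability. We assume random latent vectors of fixed dimension whose support surrounds the origin, a smooth and nondegenerate model, and observation probabilities of a common order (Conditions 1–4). We prove three results.

1. If $\kappa\le k-2$, the tensor can be recovered up to one scalar in polynomial time, without an initial estimate. Neither the noise law nor the mechanism is known, and neither needs to be monotone. For $k=3$, an order of $d^{3/2}\log^4d$ observed entries suffices.
2. Each estimated entry is asymptotically normal. Its variance is that of an oracle that knows every unknown function and uses both the values and the mask.
3. The bound $k-2$ is sharp. A mechanism with $\kappa=k-1$ can exactly imitate uniform sampling from a different tensor of the same rank.

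The scalar is known in the model of Zhang et al., and it remains known when the outcome is allowed to interact with up to $k-2$ modes. Under our conditions, this answers both of their questions.

The main idea is to locate *neutral* latent vectors, for which the whole slice of the tensor vanishes. The observed log-odds on such a slice have no interaction among all of the other $k-1$ modes. Selection of order $k-2$ can neither create nor conceal that interaction. Once the neutral points are found, mixed derivatives there remove the selection terms and linearize the unknown link.

### 1.1 Related literature

One body of work treats estimation and inference under ignorable sampling. About $d^{k/2}$ entries is the usual requirement for polynomial-time completion (Barak and Moitra, 2016; Montanari and Sun, 2018). Cai, Poor and Chen (2023) and Ma and Xia (2024) obtain efficient inference for tensors. Li, Simchi-Levi and Sun (2026) treat nonlinear tensor models, and Huang and Gu (2026) treat generalized factor models with a known link.

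A second lets missingness depend on latent quantities (Ma and Chen, 2019; Zhang et al., 2025). Chen, Niu, Xu and Zhu (2026) give the values and the mask overlapping sets of factors, as we do. They use a logistic mask that is independent of the noise.

A third allows dependence on the realized outcome. The closest paper is Li, Wang, Wong and Chan (2024), who remove a common selection function from an exponential-family matrix model by pairwise comparisons. Sportisse, Boyer and Josse (2020) rely on some columns with ignorable missingness. Shadow variables are studied by d'Haultfoeuille (2010), and restrictions on interactions in nonresponse models go back at least to Baker and Laird (1988). We know of no earlier recovery guarantee with an unknown noise law and an unknown selection function in every mode.

We borrow diagonal deletion (Cai et al., 2021), anchor blocks in the spirit of Zhang (2019), and adaptive one-step estimation (Bickel, 1982). Unknown links and nonlinear factor models are studied by Ganti, Balzano and Willett (2015) and Feng (2023).

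### 1.2 Notation

Entries are indexed by $e=(i_1,\dots,i_k)\in[d]^k$, with $k\ge2$ fixed, and modes by $a,b\in[k]$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for an average. Smooth means infinitely differentiable. For a multilinear form $G$, the contraction with $x$ in mode $a$ is $G\times_a x$. For $B\subseteq[k]$, $\partial_B$ is the array of mixed derivatives with one derivative in each mode of $B$, and $-a$ abbreviates $[k]\setminus\{a\}$.

Section 2 gives the model and estimator, Section 3 the results, and Section 4 their limitations. All proofs are in the supplement.

## 2 Model and Estimation

Index $i$ of mode $a$ has an unobserved vector $u_{a,i}\in\mathbb R^{r_a}$. Put $u_e=(u_{1,i_1},\dots,u_{k,i_k})$ and
$$X_e=G(u_e),$$
where $G$ is an unknown multilinear form. This covers CP and Tucker models. The form may ignore some coordinates, which then describe traits that affect only reporting.

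Given the latent vectors, the pairs $(Y_e,D_e)$ are independent, and $Y_e$ is seen only if $D_e=1$. The outcome has density $p(y\mid X_e)$ with respect to $\nu$, which is Lebesgue measure or counting measure on a countable subset of $\mathbb R$. The mechanism is
$$\mathbb P(D_e=1\mid Y_e=y,\ u_e=u)=\rho\,\pi(u)\,g(G(u),y)\prod_{S\subseteq[k],\,|S|\le\kappa}g_S(u_S,y).\tag{1}$$
All of $p,\pi,g,g_S$ are unknown. The exposure term $\pi$ may involve all modes jointly. For $k=3$ and $\kappa=1$, each user, item and context has its own selection function of $y$, determined by its latent vector.

The observed data have sub-probability density $\rho\lambda(u_e,\cdot)$, where
$$\lambda(u,y)=\pi(u)\,p(y\mid G(u))\,g(G(u),y)\prod_Sg_S(u_S,y),\qquad \Lambda(u)=\int\lambda(u,y)\,d\nu(y).$$
Fix two outcome values $y_0,y_1$ and define
$$\psi(x)=\log\frac{p(y_1\mid x)g(x,y_1)}{p(y_0\mid x)g(x,y_0)},\qquad \tau=\psi'(0).$$
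Rescaling $X$ can be absorbed into $p$ and $g$, but it leaves $\tau X$ unchanged. Our target is therefore $\tau X$.

With $\phi_S=\log\{g_S(\cdot,y_1)/g_S(\cdot,y_0)\}$, the observed log-odds are
$$f(u):=\log\frac{\lambda(u,y_1)}{\lambda(u,y_0)}=\psi(G(u))+\sum_{|S|\le\kappa}\phi_S(u_S).\tag{2}$$
If $\kappa\le k-2$, differentiating at $u_{-a}=0$ gives
$$\partial_{-a}f(u_a,0)=\tau\,G\times_a u_a.\tag{3}$$
The estimator implements (3), although neither the latent coordinates nor their origin is observed.

Its inputs are the data, $y_0,y_1$, a bound $\bar r\ge r:=\sum_ar_a$, and $\rho$. Only the order of $\rho$ matters, since constants can be moved into $\pi$. Set
$$n=\lfloor d/\log d\rfloor,\qquad K=\lfloor\sqrt{\log\log d}\rfloor,\qquad \varepsilon=1/\log d,$$
$$\beta=\frac1{8\bar r(\bar r+2k+2)},\qquad h=d^{-\beta},\qquad \eta=h^{\bar r},\qquad s=\lceil k/\beta\rceil.$$
Let $E_1,E_2,\dots$ enumerate the half-lines $(-\infty,q]$ with $q$ rational, and put $N^j_e=D_e1\{Y_e\in E_j\}$.

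One run uses disjoint sets $I_0,I_1,I_2\subset[d]$ of size $n$. It estimates the entries of $I_3^k$, where $I_3$ is the rest of $[d]$. We make $k+1$ runs with disjoint choices of $I_0\cup I_1\cup I_2$. Every entry is covered by some run, and we use the first such run. If a step is undefined, the output is zero.

**Algorithm 1.**

**Step 1 (features).** For each mode $b$ and $j\le K$, unfold $(N^j_e)_{e\in I_0^k}$ along mode $b$. Form its $n\times n$ Gram matrix and delete the diagonal. Scale the top $K$ eigenvectors to have mean square one, and clip their entries to $[-\log d,\log d]$. Call the results $v_{b,j,1},\dots,v_{b,j,K}$. For $i\notin I_0$, let $M_{a,i}\in\mathbb R^{K^k}$ have coordinates
$$\operatorname*{avg}_{e:\ i_a=i,\ i_b\in I_0\ (b\ne a)}\ \rho^{-1}N_e^j\prod_{b\ne a}v_{b,j,l_b}(i_b),\qquad j,l_b\le K.$$

**Step 2 (coordinates).** For each mode $a$, consider polynomial maps $H:\mathbb R^{K^k}\to\mathbb R^{r'}$ with $r'\le\bar r$, degree at most $K$, and integer coefficients in $[-K,K]$. Put
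$$\Gamma(H)=\min\left\{\frac{|H(M_{a,i})-H(M_{a,i'})|}{|M_{a,i}-M_{a,i'}|}:\ i,i'\in I_1,\ |M_{a,i}-M_{a,i'}|\ge\eta\right\}.$$
Take the least $r'$ with $\max_H\Gamma(H)\ge h$, and a maximizer $H_a$. Set $\tilde t_{a,i}=H_a(M_{a,i})$.

**Step 3 (regression).** Let $\mathcal T_a$ be the points of the lattice of mesh $d^{-k}$ within sup-distance $h$ of $\{\tilde t_{a,i}:i\in I_2\}$. For a statistic $T$ and $t\in\prod_a\mathcal T_a$, regress $\rho^{-1}D_eT(Y_e)$, $e\in I_2^k$, on the monomials of degree less than $s$ in $x_e=(\tilde t_e-t)/h$. Use weights $(4-|x_e|_\infty)_+$. The fit gives a value $\hat F_T(t)$ and estimated derivatives. Other arguments are rounded to the lattice. Apply this to two kinds of statistic.

- The indicators of the intervals cut out by $E_1,\dots,E_K$ give estimates $\hat F_\ell$, with sum $\hat F_+$.
- For $y\in\{y_0,y_1\}$, the statistic $1\{Y=y\}$ gives $\hat\lambda(t,y)$. In the Lebesgue case use $h^{-1}L((Y-y)/h)$ instead. Here $L$ is bounded, supported on $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,s-1$.

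Put $\hat f=\log\{\hat\lambda(\cdot,y_1)/\hat\lambda(\cdot,y_0)\}$, with derivatives estimated by the chain rule.

**Step 4 (scoring).** Let $N_{e\ell}$ indicate that $Y_e$ is observed and lies in interval $\ell$. Put
$$\hat\omega_{a\ell}=\frac{\nabla_a\hat F_\ell}{\hat F_\ell+\varepsilon}+\frac{\rho\nabla_a\hat F_+}{1-\rho\hat F_+}.$$
For $i\in I_3$, average over $e\in I_3^k$ with $i_a=i$, evaluating functions at $\tilde t_e$:
$$\hat J_{a,i}=\operatorname{avg}\sum_\ell\hat\omega_{a\ell}\nabla_a\hat F_\ell^\top,\qquad 
\hat t_{a,i}=\tilde t_{a,i}+\hat J_{a,i}^{-1}\operatorname{avg}\sum_\ell\hat\omega_{a\ell}\big(\rho^{-1}N_{e\ell}-\hat F_\ell\big).$$

**Step 5 (neutral points).** Choose
$$t_a^*\in\arg\min_{t_a\in\mathcal T_a}\ \max_{t_{-a}\in\prod_{b\ne a}\mathcal T_b}|\partial_{-a}\hat f(t_a,t_{-a})|,\qquad \hat G=\partial_{[k]}\hat f(t^*),$$
$$\hat x_a(t_a)\in\arg\min_{|x|\le1/h}\big|\hat G\times_ax-\partial_{-a}\hat f(t_a,t^*_{-a})\big|.$$
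Put $\hat\Theta(t)=\hat G(\hat x_1(t_1),\dots,\hat x_k(t_k))$ and output $\hat\Theta_e=\hat\Theta(\hat t_e)$.

Step 2 has $d^{o(1)}$ candidates, and the grids have polynomial size. The algorithm therefore uses polynomially many standard linear-algebra operations, with an exponent depending on $k$ and $\bar r$.

## 3 Theory

We let $d\to\infty$. Among the components of the model, only $\rho$ and $\pi$ may depend on $d$.

### 3.1 Error bounds

**Condition 1.** The latent vectors are independent. Those of mode $a$ have a common density, which vanishes outside a compact convex set $U_a$ and is bounded away from zero on it. The origin is interior to $U_a$, and $G\ne0$.

**Condition 2.** The following hold on an open neighborhood of $U=\prod_aU_a$.

(a) The function $\pi$ is smooth, and $\pi$, $1/\pi$ and each derivative of $\pi$ are bounded uniformly in $d$. The map $u\mapsto\{\lambda(u,\cdot)/\pi(u)\}^{1/2}$ is smooth into $L^2(\nu)$. Also $\rho\Lambda\le1-c_0$ for a constant $c_0>0$.

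(b) At $y=y_0,y_1$, the functions $p(y\mid x)$, $g(x,y)$ and $g_S(u_S,y)$ are positive and smooth. In the Lebesgue case this holds jointly in $y$ near these two values. Finally, $\tau\neq0$.

Selection probabilities may vanish at other outcomes, so whole ranges of values may never be reported.

**Condition 3.** For some $c_1>0$, all $d$, all modes $a$ and all $u,u'\in U_a$,
$$\int_{U_{-a}}\int|\lambda((u,w),y)-\lambda((u',w),y)|\,d\nu(y)\,dw\ge c_1|u-u'|.$$

This excludes redundant latent coordinates. By (3) and compactness, it is automatic when $\kappa\le k-2$ and every map $x\mapsto G\times_ax$ is injective.

**Condition 4.** We have $\rho\le1$ and
$$m:=\rho d^{k-1}\ge\max\{d^{k/2-1}\log^{k+1}d,\ \sqrt d\}.$$

The number of observations per slice has order $m$. For $k=3$ the condition reads $\rho\ge d^{-3/2}\log^4d$, the order required by Zhang et al. (2025).

**Theorem 1.** *Suppose Conditions 1–4 hold and $\kappa\le k-2$. Then*
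$$\operatorname*{avg}_e(\hat\Theta_e-\tau X_e)^2=O_P(1/m),\qquad \max_e|\hat\Theta_e-\tau X_e|=O_P\big(\sqrt{\log d/m}\big).$$

The next theorem shows that the order $k-2$ cannot be increased and that the assumption on the origin cannot simply be deleted.

**Theorem 2.** *Let $k\ge2$ and $\rho\in(0,1]$.*

*(a) There are two rank-one logistic Bernoulli models satisfying Conditions 1–3 with $\tau=1$, one with uniform missingness and one with $\kappa=k-1$, that can be coupled to give identical observed data. Their tensors have opposite signs on a fraction $1/4+o_P(1)$ of the entries, and the cosine between them tends to $\sqrt{4/7}$. No estimator is consistent up to scale in both.*

*(b) Suppose Conditions 1–4 hold, $\kappa=k-1$, and $\psi$ is affine. Then the array obtained by centering $\tau X$ along every mode can still be estimated in polynomial time, with maximal error $O_P(\sqrt{\log d/m})$.*

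*(c) If the requirement on the origin is removed from Condition 1, consistent estimation up to scale is impossible in general already for $\kappa=1$.*

### 3.2 Key technical challenges

Three difficulties arise. First, the observed mean tensor is not of low rank, so spectral methods recover the latent vectors only up to an unknown nonlinear map. This map acts separately on each mode. It therefore preserves the order of every interaction in (2), which is all that Step 5 needs.

Second, the estimated coordinates have errors of order $m^{-1/2}$, as large as the desired standard error. These errors are independent and centered to first order. Their effect on Step 3 is only $m^{-1}+(md)^{-1/2}$, up to a small power of $d$.

Third, no sampled index is exactly neutral. We locate neutral points on the fitted surface, which pools many slices and is accurate to $o(m^{-1/2})$.

### 3.3 Inference on tensor entries

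The Fisher information for $u_a$ in one entry, including its missingness indicator, is $\rho I_a(u)$, where
$$I_a(u)=4\int\nabla_a\sqrt\lambda\,(\nabla_a\sqrt\lambda)^\top d\nu+\frac{\rho\,\nabla_a\Lambda\nabla_a\Lambda^\top}{1-\rho\Lambda}.$$
Define the slice information and the oracle variance by
$$\mathcal I_{a,i}=\rho\sum_{e:\,i_a=i}I_a(u_e),\qquad V_e=\sum_a\nabla_aG(u_e)^\top\mathcal I_{a,i_a}^{-1}\nabla_aG(u_e).$$
Let $\hat z_a$ be the forward-difference gradient of $\hat\Theta$ in mode $a$ at $\hat t_e$, with step $m^{-1/2}$. Put $\hat V_e=m^{-1}\sum_a\hat z_a^\top\hat J_{a,i_a}^{-1}\hat z_a$.

**Theorem 3.** *Under the assumptions of Theorem 1, let $e$ be any deterministic sequence of entries.*

*(a) We have*
$$\frac{\hat\Theta_e-\tau X_e}{\sqrt{\hat V_e}}\Rightarrow N(0,1),\qquad \frac{\hat V_e}{\tau^2V_e}\xrightarrow{P}1.$$
*Both statements also hold conditionally on $D_e=0$.*

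*(b) Let $T_d$ be any estimator, possibly using $G,p,\pi,g,g_S$, the latent densities, and every latent vector except the $k$ vectors in $u_e$. For every $z>0$,*
$$\limsup_d\mathbb P\big(|T_d-X_e|\le z\sqrt{V_e}\big)\le\mathbb P\big(|N(0,1)|\le z\big).$$

Apart from the scale, ignorance of the noise law and the mechanism therefore has no first-order cost.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $g\equiv1$ and*
$$p(y\mid x)=c(y)\exp\{(yx-\zeta(x))/\phi_0\},$$
*with $\phi_0$ known and $c,\zeta,\pi,g_S$ unknown. Then $\tau=(y_1-y_0)/\phi_0$ is known, so $\hat\Theta/\tau$ estimates $X$ itself with the guarantees of Theorems 1 and 3. The propensities $\rho\Lambda(u_e)$ are estimated with uniform relative error $O_P(\sqrt{\log d/m})$.*

The model of Zhang et al. is the case $g_S\equiv1$ and $\rho\pi(u)=P(G(u))$. There,
$$\rho I_a=\left\{\frac{P(X)\zeta''(X)}{\phi_0}+\frac{P'(X)^2}{P(X)(1-P(X))}\right\}\nabla_aG\,\nabla_aG^\top .$$
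The second term is the information in the mask. Algorithm 1 uses all of it without a parametric model for $P$.

## 4 Discussion

In the smooth latent factor model studied here, a tensor of order $k$ tolerates outcome-dependent selection of interaction order $k-2$, and no more. For $k=3$, this allows selection specific to each user, item and context, but not to each user–item pair.

The results are asymptotic and the latent dimension is fixed. Algorithm 1 establishes polynomial-time feasibility and is not intended for direct use on data of moderate size. We assume random factors and propensities of a common order, whereas Zhang et al. state their local results for deterministic factors under slice-average conditions. Growing rank, rough mechanisms and a practical implementation remain open.

## Supplement: Proofs

### S1 Conventions

It suffices to prove each assertion along a further subsequence of any subsequence. We therefore assume that $\rho$ converges, and that $\pi$ converges with all derivatives on a compact neighborhood of $U$. The limits define the *limit model*.

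Constants $c,C$ may depend on the model. We write $A\lesssim B$, or $A=\tilde O(B)$, for $|A|\le B\log^Cd$. All bounds hold uniformly over indices and grid points, with probability tending to one. We analyze one run. Put
$$\delta_0=m^{-1}+(md)^{-1/2},\qquad\delta_1=h^{-\bar r-k-2}\delta_0,\qquad\delta_2=h^{-k}\delta_1.$$
The tuning gives
$$h^s\le d^{-k}\le\delta_0,\qquad \delta_2\le2m^{-1/2}d^{-1/8},\qquad m^{-1/2}\le\eta^2.\tag{4}$$

We use four elementary facts.

**(F1)** Every ball of radius $\varrho\in[\eta^2,1]$ centered in $U_a$ contains a fraction at least $c\varrho^{r_a}$ of the latent vectors in each of $I_0,I_1,I_2$. Convexity bounds its probability below. Chernoff's inequality and a net then apply, since $n\eta^{2r_a}\gtrsim d^{3/4}$.

**(F2)** For a uniformly bounded, uniformly Lipschitz family of functions of the latent vectors, averages over our product index sets converge uniformly to expectations. This follows from weak convergence of the empirical measures.

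**(F3)** Let $\mathcal E$ contain $\gtrsim d^{k-1}$ entries. Condition on the latent vectors and on any data outside $\mathcal E$. If the functions $|T_e|\le1$ are then fixed, Bernstein's inequality gives
$$\operatorname*{avg}_{e\in\mathcal E}\rho^{-1}\{D_eT_e(Y_e)-\mathbb E D_eT_e(Y_e)\}=\tilde O\big((\rho|\mathcal E|)^{-1/2}\big).$$
The failure probability is smaller than every power of $d$.

**(F4)** For $u\in U_a$, a unit vector $\theta$ and $\sigma\in(0,1)$, the points $u'=(1-\sigma)u$ and $u''=u'+c\sigma\theta$ lie in $U_a$. A twice continuously differentiable map $R$ satisfies
$$\Big|DR(u)\theta-\frac{R(u'')-R(u')}{c\sigma}\Big|\le C\sigma\sup|D^2R|.$$

### S2 Learning coordinates

Condition on the latent vectors and data of the block $I_0^k$. The features $M_{a,i}$ use disjoint sets of entries, and $\mathbb E(M_{a,i}\mid u_{a,i}=u)=\Phi_a(u)$ for a map $\Phi_a$ that does not depend on $i$. By Cauchy–Schwarz, each coordinate of $\Phi_a$ is bounded by a constant, as are its derivatives of any fixed order. By (F3),
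$$|M_{a,i}-\Phi_a(u_{a,i})|\lesssim m^{-1/2}.\tag{5}$$

**Lemma 1.** *A fixed finite set of coordinates of $\Phi_a$ forms a map $\Phi_a^0$ with $|\Phi_a^0(u)-\Phi_a^0(u')|\ge c|u-u'|$ on $U_a$.*

*Proof.* **Finitely many statistics suffice.** Put $\Lambda^j=\int_{E_j}\lambda\,d\nu$. In the limit model, consider the difference quotients of $u\mapsto\lambda((u,\cdot),\cdot)$ on $U_a$, together with its unit directional derivatives. They form a compact subset of $L^1$, which omits zero by Condition 3.

Each member has a nonzero integral over some $E_j$, as a function of the other modes. By compactness, finitely many sets $E_j$, $j\le K_1$, witness this with a uniform lower bound. Define
$$w_j(u)=\big(\Lambda^j(u,u_{e,-a})\big)_{e_{-a}\in I_0^{k-1}},$$
and let $\|\cdot\|$ be the root mean square norm. Convergence of $\pi$, and (F2) applied to the difference quotients, give
$$\sum_{j\le K_1}\|w_j(u)-w_j(u')\|^2\ge c|u-u'|^2.\tag{6}$$

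**The Gram matrices concentrate.** Fix $j\le K_1$ and a mode $b$, and condition on the latent vectors. Let $W$ be the mode-$b$ unfolding of $(\Lambda^j(u_e))_{e\in I_0^k}$, and put $A=WW^\top/n^k$. The matrix of Step 1, after scaling, is $\hat A=(\rho^2n^k)^{-1}\sum_lQ_l$. Here $Q_l$ is the off-diagonal part of $x_lx_l^\top$, and the $x_l$ are the $n^{k-1}$ independent binary columns.

For independent centered symmetric $n\times n$ matrices $R_l$, Tropp (2016) gives
$$\mathbb E\Big\|\sum_lR_l\Big\|_{\rm op}\le C\sqrt{\log n}\,\Big\|\sum_l\mathbb ER_l^2\Big\|_{\rm op}^{1/2}+C\log n\,\big(\mathbb E\max_l\|R_l\|_{\rm op}^2\big)^{1/2}.$$
The row sums of $\mathbb EQ_l^2$ are at most $C(\rho^2n+\rho^3n^2)$. Also $\|Q_l\|_{\rm op}\le|x_l|^2$ and $\mathbb E\max_l|x_l|^4\le C(\rho n+\log d)^2$. Condition 4 gives $\rho n^{k-1}\ge\rho n^{k/2}\ge c\log^2d$, and the diagonal entries of $A$ are $O(1/n)$. Hence $\|\hat A-A\|_{\rm op}=o_P(1)$.

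**The leading eigenvectors capture $W$.** Fix $\vartheta>0$. Let $\Pi_b$ project onto the eigenvectors of $\hat A$ with eigenvalue above $\vartheta$. There are at most $C/\vartheta$ of them, because $\operatorname{tr}A\le C$. Moreover, $\|(I-\Pi_b)A(I-\Pi_b)\|_{\rm op}\le2\vartheta$.

For any $\epsilon'>0$, quantizing $u_b$ approximates $W$ entrywise within $\epsilon'$ by a matrix of bounded rank $R(\epsilon')$. Splitting along the row space of that matrix gives
$$\|(I-\Pi_b)W\|\le\epsilon'+\sqrt{2\vartheta R(\epsilon')}.$$
Choosing $\epsilon'$ and then $\vartheta$ makes this arbitrarily small.

Let $\Pi=\bigotimes_{b\ne a}\Pi_b$. Then $(I-\Pi)w_j(u)$ is arbitrarily small in mean square over $u=u_{a,i}$, $i\in I_0$. Its first two derivatives are bounded independently of $\vartheta$. By (F1) it is uniformly small on $U_a$, and by (F4) so is its derivative. Thus (6) remains true, with a smaller $c$, after applying $\Pi$.

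Finally, a retained eigenvector with eigenvalue $\mu$ satisfies $v=\mu^{-1}Av+\mu^{-1}(\hat A-A)v$. The first term has bounded entries, and the second has norm $o_P(1)$. Clipping therefore changes $v$ by $o_P(1)$ in norm. The coordinates with $j\le K_1$ and $l_b\le C/\vartheta$ give $\Phi_a^0$. ∎

**Lemma 2.** *Step 2 selects $r'=r_a$. The map $\Psi_a=H_a\circ\Phi_a$ is a diffeomorphism near $U_a$, and its inverse is defined on a neighborhood of $\Psi_a(U_a)$ of radius $\gtrsim1$. Derivatives of any fixed order of both maps are $\tilde O(1)$.*

*Proof.* Each candidate has at most $(K^k+1)^K=(\log d)^{o(1)}$ monomials per coordinate. On a cube of bounded side around the origin, the candidates and their derivatives of fixed order are therefore $\tilde O(1)$.

The maps $\Phi_a^0$ of Lemma 1 lie in a deterministic $C^2$-compact family of injective immersions. Each member $\Phi$ has a $C^1$ left inverse, which extends to the ambient space. Approximating it in $C^1$ gives a polynomial $H$ with rational coefficients such that $\|D(H\circ\Phi)-I\|_{\rm op}<1/2$ on $U_a$.

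This inequality is open in $\Phi$, so finitely many polynomials serve the whole family. After clearing denominators, they are candidates for all large $d$. Convexity of $U_a$, (4) and (5) now give $\max_H\Gamma(H)\ge\gamma$ for $r'=r_a$, where $\gamma=\log^{-C}d>h$.

Suppose $r'<r_a$ and $\Gamma(H)\ge h$. By Lemma 1 and (F1), there are $c\eta^{-r_a}$ features separated by $\eta$. Their images are $h\eta$-separated in a ball of radius $\tilde O(1)$. Thus $\eta^{-r_a}\lesssim(h\eta)^{-r'}$, which contradicts $\eta=h^{\bar r}$.

The selected map consequently has dimension $r_a$ and $\Gamma(H_a)\ge\gamma$. Approximating arbitrary points by sample points gives
$$|\Psi_a(u)-\Psi_a(u')|\ge c\gamma|u-u'|-\tilde O(\eta)\qquad(u,u'\in U_a).\tag{7}$$
By (F4) with $\sigma=\sqrt\eta$, the least singular value of $D\Psi_a$ is $\gtrsim1$ on $U_a$.

It follows that $|\Psi_a(u)-\Psi_a(u')|\gtrsim|u-u'|$ on a neighborhood of $U_a$ of radius $\gtrsim1$. For pairs closer than a sufficiently large negative power of $\log d$, use Taylor's formula. For the others, use (7). The inverse function theorem completes the proof. ∎

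Write $\Psi=(\Psi_1,\dots,\Psi_k)$ and $t_{a,i}=\Psi_a(u_{a,i})$. For $i\in I_2\cup I_3$,
$$\tilde t_{a,i}=t_{a,i}+\xi_{a,i}+\tilde O(1/m),\qquad \xi_{a,i}=DH_a(\Phi_a(u_{a,i}))\{M_{a,i}-\Phi_a(u_{a,i})\}.\tag{8}$$
Condition on all latent vectors and on the data that determine $\Psi$. The $\xi_{a,i}$ are then linear in disjoint sets of independent centered indicators. For coefficients $c_i=\tilde O(1)$ fixed by this conditioning, (F3) gives
$$|\xi_{a,i}|\lesssim m^{-1/2},\qquad \operatorname*{avg}_{i\in I}c_i^\top\xi_{a,i}=\tilde O((md)^{-1/2})\quad(I=I_2,I_3).\tag{9}$$

### S3 Regression on estimated coordinates

Put $F_T(t)=\int T(y)\lambda(\Psi^{-1}(t),y)\,d\nu(y)$ and $f^\circ=f\circ\Psi^{-1}$. By (F1) and (8), the grid lies within sup-distance $2h$ of $\Psi(U)$. It contains every lattice point within $h/2$ of that set.

**Lemma 3.** *On the grid, the estimates of $F_\ell$, $\lambda(\Psi^{-1}(\cdot),y_0)$, $\lambda(\Psi^{-1}(\cdot),y_1)$ and $f^\circ$ have error $\tilde O(\delta_1)$. So do their estimated derivatives up to order $k$.*

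*Proof.* Fix a grid point $t$, and first let $|T|\le1$. Every derivative of $F_T$ of fixed order is $\tilde O(1)$.

By convexity and Lemma 2, $\Psi(U)$ contains a cube of side $\gtrsim h$ within sup-distance $3h$ of $t$. Consider a polynomial in $(\cdot-t)/h$ of degree less than $s$ with unit coefficient vector. By interpolation it has size $\gtrsim1$ somewhere in this cube, and hence on a subcube of side $\gtrsim h$. By (F1) and (8), that subcube contains a fraction $\gtrsim h^r$ of the design points. The averaged weighted design matrix thus has least eigenvalue $\gtrsim h^r$.

Subtract the Taylor polynomial of $F_T$ at $t$ from the response. Within the window, the residual is
$$\{\rho^{-1}D_eT(Y_e)-F_T(t_e)\}+\{F_T(t_e)-F_T(\tilde t_e)\}+\tilde O(h^s).$$
Let $\chi$ be the weight times one monomial. It is bounded and $C/h$-Lipschitz. By (F3), the average of $\chi(\tilde t_e)$ times the first term is $\tilde O((md)^{-1/2})$. For the second term, (8) gives the average
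$$-\sum_a\operatorname*{avg}_e\chi(t_e)\nabla_aF_T(t_e)^\top\xi_{a,i_a}+\tilde O(1/(hm)),$$
which is $\tilde O(\delta_0/h)$ by (9).

The fitted coefficients therefore have error $\tilde O(h^{-r-1}\delta_0)$. Taking derivatives costs at most $h^{-k}$. The kernel statistic costs another factor $h^{-1}$ and has bias $\tilde O(h^s)$, also after differentiation. Since $\lambda(\cdot,y_0)$ and $\lambda(\cdot,y_1)$ are bounded below, the chain rule gives the claim for $f^\circ$. ∎

By (4), rounding to the lattice does not change these bounds.

### S4 The scoring step

Let $\Lambda_\ell$ be the integral of $\lambda$ over interval $\ell$. Define $\omega_{a\ell}(u)$ as in Step 4, using $\Lambda_\ell$, $\Lambda$ and derivatives in $u$. With the averages of Step 4, evaluated at $u_e$, put
$$J_{a,i}=\operatorname{avg}\sum_\ell\omega_{a\ell}\nabla_a\Lambda_\ell^\top,\qquad Z_{a,i}=\operatorname{avg}\sum_\ell\omega_{a\ell}(\rho^{-1}N_{e\ell}-\Lambda_\ell).$$

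**Lemma 4.** *The eigenvalues of $\mathcal I_{a,i}/m$ lie in $[c,C]$. Given the latent vectors, both $J_{a,i}$ and $m\operatorname{Cov}(Z_{a,i})$ equal $\mathcal I_{a,i}/m+o(1)$. For $\hat u_{a,i}=\Psi_a^{-1}(\hat t_{a,i})$,*
$$\hat u_{a,i}-u_{a,i}=J_{a,i}^{-1}Z_{a,i}+\tilde O(\delta_1).\tag{10}$$

*Proof.* **Information.** Let $\partial$ be a unit directional derivative in mode $a$, and put $\sigma=\partial\lambda/\lambda$ where $\lambda>0$. Nonnegativity forces $\partial\sqrt\lambda=0$ almost everywhere on $\{\lambda=0\}$. Hence $\int\sigma^2\lambda=4\int(\partial\sqrt\lambda)^2$. The eigenvalue bounds follow from Condition 3, the inequality $(\int|\partial\lambda|)^2\le\Lambda\int\sigma^2\lambda$, and (F2).

Let $\alpha(y)=\partial\Lambda_\ell/(\Lambda_\ell+\varepsilon)$ on interval $\ell$, and let $q_d=\sum_\ell(\partial\Lambda_\ell)^2/(\Lambda_\ell+\varepsilon)$. Since $\int\alpha^2\lambda\le q_d=\int\alpha\sigma\lambda$,
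$$0\le\int(\alpha-\sigma)^2\lambda\le\int\sigma^2\lambda-q_d.\tag{11}$$

We claim that the right side tends to zero uniformly. By compactness, it suffices to consider a convergent sequence of points and directions. For the partition generated by a fixed number of half-lines, Cauchy–Schwarz gives
$$q_d\ge\sum_B\frac{(\partial\Lambda_B)^2}{\Lambda_B+(K+1)\varepsilon},\qquad \Lambda_B=\int_B\lambda\,d\nu.$$
So $\liminf q_d$ is at least $\sum_{B:\Lambda_B>0}(\partial\Lambda_B)^2/\Lambda_B$ in the limit model. As the partition is refined, this sum increases to $\int\sigma^2\lambda$ by $L^2$ martingale convergence. This proves the claim, and with it the assertion about $J_{a,i}$.

Put $\varpi=\rho\,\partial\Lambda/(1-\rho\Lambda)$. The exact score of one entry is the centered version of $D(\sigma(Y)+\varpi)$. The corresponding component of $\rho Z_{a,i}$ averages centered versions of $D(\alpha(Y)+\varpi)$. By (11), the two differ by a variable of variance $o(\rho)$. This proves the covariance assertion.

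**Expansion.** Lemma 3 and (8) give
$$\rho^{-1}N_{e\ell}-\hat F_\ell(\tilde t_e)=\{\rho^{-1}N_{e\ell}-F_\ell(t_e)\}-\sum_b\nabla_bF_\ell(t_e)^\top\xi_{b,i_b}+\tilde O(\delta_1).$$
Let $P=D\Psi_a^{-1}(t_{a,i})$. Then
$$\hat\omega_{a\ell}(\tilde t_e)=P^\top\omega_{a\ell}(u_e)+\tilde O(m^{-1/2}),\qquad \hat J_{a,i}=P^\top J_{a,i}P+\tilde O(m^{-1/2}).\tag{12}$$
Multiply the expansion by the estimated weights, sum over $\ell$, and average. There are three contributions.

- The weights use no data from $I_3^k$. By (F3), the term in braces gives $P^\top Z_{a,i}+\tilde O(1/m)$.
- The term $b=a$ gives $-P^\top J_{a,i}P\xi_{a,i}+\tilde O(1/m)$.
- Each term $b\ne a$ gives $\tilde O(\delta_0)$, by (9).

The update therefore cancels $\xi_{a,i}$ and leaves $\hat t_{a,i}-t_{a,i}=P^{-1}J_{a,i}^{-1}Z_{a,i}+\tilde O(\delta_1)$. Taylor expansion of $\Psi_a^{-1}$ gives (10). ∎

Each summand of $Z_{a,i}$, including the averaging factor, is $\tilde O(1/m)$. Its total variance is $O(1/m)$. Bernstein's and Markov's inequalities yield
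$$\max_i|\hat u_{a,i}-u_{a,i}|=O_P(\sqrt{\log d/m}),\qquad\operatorname*{avg}_i|\hat u_{a,i}-u_{a,i}|^2=O_P(1/m).\tag{13}$$
Nothing so far has used a bound on $\kappa$.

### S5 Removing the selection terms and the link

**Lemma 5.** *If $\kappa\le k-2$, then $\hat\Theta(t)=\tau G(\Psi^{-1}(t))+\tilde O(\delta_2)$ on the grid.*

*Proof.* Write $u_b=\Psi_b^{-1}(t_b)$, $X^\circ(t)=G(u)$ and $\Delta_b(t_b)=|G\times_bu_b|$. If $|B|\ge k-1$, then $B$ is contained in no set $S$ appearing in (2). Thus $\partial_B$ annihilates every selection term, and the chain rule gives
$$\partial_Bf^\circ=\sum_{\mathcal P\text{ a partition of }B}\psi^{(|\mathcal P|)}(X^\circ)\bigotimes_{B'\in\mathcal P}\partial_{B'}X^\circ.$$
By multilinearity, $|\partial_{B'}X^\circ|\lesssim\Delta_b$ whenever $b\notin B'$, including when $B'$ is empty. We obtain
$$|\partial_{-a}f^\circ|\lesssim\Delta_a,\qquad |\partial_Bf^\circ-\tau\,\partial_BX^\circ|\lesssim\max_{b\in B}\Delta_b.\tag{14}$$
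The first bound holds because no block contains $a$. For the second, $\psi'(X^\circ)=\tau+O(|X^\circ|)$, and every partition other than $\{B\}$ has a block that omits some $b\in B$.

Let $o_b$ be the lattice point nearest to $\Psi_b(0)$. It belongs to $\mathcal T_b$, and $\Delta_b(o_b)\lesssim d^{-k}$. By Lemma 3 and the first bound in (14), the criterion defining $t_a^*$ is $\tilde O(\delta_1)$ at $o_a$. Minimality then implies
$$|\partial_{-a}f^\circ(t_a^*,o_{-a})|\lesssim\delta_1.$$
Apply the second bound in (14). Since $\tau\ne0$ and the Jacobians of $\Psi_b^{-1}$ have inverses of size $\tilde O(1)$, it follows that
$$\Delta_a(t_a^*)\lesssim\delta_1\quad\text{for every }a.\tag{15}$$

Let $P_b=D\Psi_b^{-1}(t_b^*)$, and define
$$G^*=\tau G(P_1\,\cdot,\dots,P_k\,\cdot),\qquad x_a=P_a^{-1}\Psi_a^{-1}(t_a).$$
Then $G^*(x_1,\dots,x_k)=\tau X^\circ(t)$ and $|x_a|\lesssim1$. By (14), (15) and Lemma 3,
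$$\hat G=G^*+\tilde O(\delta_1),\qquad\partial_{-a}\hat f(t_a,t_{-a}^*)=G^*\times_ax_a+\tilde O(\delta_1).$$
The vector $x_a$ is thus feasible in Step 5 and has residual $\tilde O(\delta_1)$. Consequently $|G^*\times_a(\hat x_a-x_a)|\lesssim\delta_1/h$.

Replace $\hat G$ by $G^*$, and then replace each $\hat x_a$ by $x_a$ in turn. All arguments have norm at most $1/h$, so each replacement costs $\tilde O(\delta_1h^{-k})=\tilde O(\delta_2)$. ∎

### S6 Proofs of the main results

**Proof of Theorem 1.** Lemma 5 gives $\hat\Theta_e=\tau G(\hat u_e)+\tilde O(\delta_2)$. Apply (4), (13) and the Lipschitz continuity of $G$ near $U$ to each of the $k+1$ runs. ∎

**Proof of Theorem 2.** (a) Let all $u_a$ be uniform on $[-1,1]$, let $X=\prod_au_a$, and let $p(y\mid x)=e^{xy}/(1+e^x)$ on $\{0,1\}$. In the first model, each entry is observed with probability $\rho/4$.

In the second model, replace $u_1$ by $u_1'=u_1+1/2$. Then $X'=X+w/2$, where $w=\prod_{a\ge2}u_a$. Use the selection probability
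$$\frac\rho4\cdot\frac{1+e^{X'}}{1+e^{X}}\cdot e^{-yw/2}.$$
This is less than one. It has the form (1), with $g\equiv1$ and the single set $S=\{2,\dots,k\}$. Both models have $\lambda=e^{Xy}/\{4(1+e^X)\}$, so their observed data can be taken equal. Conditions 1–3 hold in both.

The signs of $X$ and $X'$ differ when $u_1\in(-1/2,0)$, which has probability $1/4$. The cosine tends to $(1/3)/\sqrt{(1/3)(7/12)}=\sqrt{4/7}$.

(b) Lemma 3 and (13) show that $\hat f(\hat t_e)$ estimates $f(u_e)$ with maximal error $O_P(\sqrt{\log d/m})$. Center this array along every mode. The error grows by a factor of at most $2^k$. Every term of (2) that omits a mode vanishes, leaving the centered version of $\tau X$.

(c) Let all $u_a$ be uniform on $[1,2]$ and $X=\prod_au_a$. Take Bernoulli outcomes with a smooth log-odds function $\psi$ such that $\psi(x)=\log x$ for $x\ge1/2$ and $\psi'(0)=1$. In the first model, observe each entry with probability $\rho/4$.

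In the second, put $u_1'=u_1^2$, so that $X'=u_1X$, and use the selection probability
$$\frac\rho4\cdot\frac{1+X'}{1+X}\cdot(u_1')^{-y/2}.$$
This mechanism has $\kappa=1$. Both models have $\lambda=X^y/\{4(1+X)\}$, and both satisfy Conditions 1–3 apart from the requirement on the origin. The cosine between $X$ and $X'$ tends to $\mathbb Eu_1^3/(\mathbb Eu_1^2\,\mathbb Eu_1^4)^{1/2}<1$. ∎

**Proof of Theorem 3.** (a) Lemmas 4 and 5 give
$$\hat\Theta_e-\tau X_e=\tau\sum_a\nabla_aG(u_e)^\top J_{a,i_a}^{-1}Z_{a,i_a}+o_P(m^{-1/2}).$$
Given the latent vectors, the sum can be regrouped by entries into independent centered terms of size $\tilde O(1/m)$. Two slices in different modes share a fraction $O(1/d)$ of their entries. By Lemma 4, the variance of the leading term is therefore $\tau^2V_e+o_P(1/m)$.

The quantity $mV_e$ is comparable to $|\nabla G(u_e)|^2$. The latter is almost surely positive, and its law does not depend on $d$. Lindeberg's theorem gives the normal limit with variance $\tau^2V_e$.

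By Lemma 5, with $P=D\Psi_a^{-1}(t_{a,i_a})$,
$$\hat z_a=\tau P^\top\nabla_aG(u_e)+\tilde O(\sqrt m\,\delta_2+m^{-1/2}).$$
Together with (4) and (12), this gives $\hat V_e/(\tau^2V_e)\to1$ in probability. Given the latent vectors, the event $D_e=0$ has probability at least $c_0$ and affects only one negligible summand. The conditional statements follow.

(b) Condition on the other latent vectors, and treat $u=u_e$ as the parameter. By (F2), along a further subsequence and almost surely, the information for $u$ divided by $m$ converges uniformly. Its limit $\bar I(u)$ is continuous, block diagonal and positive definite. Hence
$$mV_e\to v(u):=\nabla G(u)^\top\bar I(u)^{-1}\nabla G(u).$$

We check local asymptotic normality. The square-root density of one entry is $(\sqrt{\rho\lambda},\sqrt{1-\rho\Lambda})$, whose first two derivatives have $L^2$ norm $O(\sqrt\rho)$. Under a shift of order $m^{-1/2}$, the squared Taylor remainders over the $k$ affected slices sum to $O(1/m)$.

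The Lindeberg condition for the scores reduces to
$$\sup_u\int|\nabla\sqrt\lambda|^2\,1\{|\nabla\sqrt\lambda|>c\sqrt{m\lambda}\}\,d\nu\to0\qquad\text{for every }c>0.$$
This follows from compactness, $L^2$ continuity, and the vanishing of $\nabla\sqrt\lambda$ on $\{\lambda=0\}$. The experiment is thus locally asymptotically normal at each interior $u$, with information $\bar I(u)$.

We use a standard consequence (Le Cam and Yang, 2000, Chapter 6). Under the local prior $u+m^{-1/2}w$, with $w\sim N(0,A^2I)$, the posterior of $w$ is close in total variation to a Gaussian law with covariance $(\bar I(u)+A^{-2}I)^{-1}$.

Put $v_A=\nabla G^\top(\bar I+A^{-2}I)^{-1}\nabla G$. An interval of given length has the largest Gaussian probability when centered at the mean. For almost every $u$, the limiting success probability of any estimator under this local prior is therefore at most
$$\mathbb P\big(|N(0,1)|\le z\sqrt{v(u)/v_A(u)}\big).$$

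Now draw $u$ from its latent density. By continuity of translation in $L^1$, the laws of $u$ and $u+m^{-1/2}w$ differ by $o(1)$ in total variation. Integrate the bound over $u$ using the reverse Fatou lemma, and let $A\to\infty$. ∎

**Proof of Corollary 1.** Here $\psi(x)=(y_1-y_0)x/\phi_0+\text{const}$, which gives $\tau$. Lemma 3 and (13) show that $\hat F_+(\hat t_e)-\Lambda(u_e)=O_P(\sqrt{\log d/m})$ uniformly in $e$. Condition 2 bounds $\Lambda$ away from zero. ∎
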